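\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\rmt}{{\rm T}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bA}{\mbf A}
\newcommand{\bB}{\mbf B}
\newcommand{\bH}{\mbf H}
\newcommand{\bI}{\mbf I}
\newcommand{\bN}{\mbf N}
\newcommand{\bR}{\mbf R}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\xs}{\mbf x_\star}
\newcommand{\ms}[1]{\|#1\|_{\rm ms}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\KL}{KL}

\title{Stochastic gradient methods for linear least squares problems of arbitrary rank with partially observed data}
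\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the minimum norm least squares solution from random row blocks whose entries are missing independently at every draw. The convergence theorem of Du and Sun for this setting requires full column rank and leaves a convergence horizon. We remove both restrictions, with storage linear in the number of unknowns. Our first method has mean square error at most $(V+o(1))/T$ after $T$ samples, with an explicit constant $V$. Our second method converges linearly to the exact solution at an accelerated rate. A lower bound for all methods with limited memory determines, up to logarithmic factors, the number of samples needed for high accuracy on a class of well-conditioned problems.

\medskip
{\bf Keywords}. minimum norm least squares solution, partially observed data, stochastic gradient descent, linear convergence, memory lower bound

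{\bf AMS subject classifications}: 65F10, 65F20, 68W20, 68Q17
\end{abstract}

\section{Introduction}

Randomized Kaczmarz \cite{SV}, randomized coordinate descent \cite{LL} and their extended variants \cite{ZF,MNR} solve large linear problems while reading little data at a time. The extended variants converge linearly to the pseudoinverse solution whatever the rank of the matrix. Much less is known when entries are missing.

We are concerned with the problem
\begin{equation}\label{ls}
\min_{\mbf x\in\mathbb R^n}\|\bA\mbf x-\mbf b\|_2,
\end{equation}
where $\bA\in\mathbb R^{m\times n}$ is a nonzero matrix of any shape and rank. The target is the minimum norm solution $\xs=\bA^\dag\mbf b$.

The data are accessed as in Du and Sun \cite{DS}. Fix partitions of $[m]$ and $[n]$ into $s$ and $t$ nonempty blocks, and let $p,q\in(0,1]$. A \emph{sample} consists of a uniformly random pair of blocks $(\cI,\cJ)$ and the rows $\widehat\bA_{\cI,:}$, $\widehat{\mbf b}_\cI$. Here $\widehat\bA_{ij}=\delta_{ij}\bA_{ij}$ and $\widehat{\mbf b}_i=\delta_i\mbf b_i$, and the mask bits $\delta_{ij}$, $\delta_i$ are independent Bernoulli variables with means $p$, $q$. A sample defines the stochastic gradient
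\[
\mbf g(\mbf x)=\bB\mbf x-\frac{1}{pq}\bI_{:,\cJ}(\widehat\bA_{\cI,\cJ})^\rmt\widehat{\mbf b}_\cI,
\]
where
\[
\bB=\frac1{p^2}\bI_{:,\cJ}(\widehat\bA_{\cI,\cJ})^\rmt\widehat\bA_{\cI,:}
-\frac{1-p}{p^2}\diag\left(\bI_{:,\cJ}(\widehat\bA_{\cI,\cJ})^\rmt\widehat\bA_{\cI,:}\right).
\]
Put
\[
\bH=\frac{\bA^\rmt\bA}{st},\quad \lambda=\frac{\sigma_{\min}^2(\bA)}{st},\quad
\rho=\|\E[\bB^\rmt\bB]\|_2,\quad \kappa=\frac{\rho}{\lambda^2},\quad
\sigma^2=\E\|\mbf g(\xs)\|_2^2 .
\]
By \cite[Lemma 1]{DS}, whose proof does not use the rank, $\E\bB=\bH$ and $\E\,\mbf g(\mbf x)=\bH(\mbf x-\xs)$. The main theorem of Du and Sun \cite[Theorem 3]{DS} concerns the iteration $\mbf x^k=\mbf x^{k-1}-\alpha\mbf g(\mbf x^{k-1})$. If $\bA$ has full column rank and $0<\alpha<\lambda/\rho$, it gives
\begin{equation}\label{ds}
\E\|\mbf x^k-\xs\|_2^2\le(1-2\alpha\lambda+2\alpha^2\rho)^k\|\mbf x^0-\xs\|_2^2+\frac{\alpha\bar\sigma^2}{\lambda-\alpha\rho},
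\end{equation}
where $\bar\sigma^2$ is an explicit upper bound for $\sigma^2$. Thus mean square error $\varepsilon$ is reached after about $(\kappa+\bar\sigma^2/(\lambda^2\varepsilon))\ln(1/\varepsilon)$ samples.

Throughout, \emph{different samples are independent, masks included}. The bound (\ref{ds}) needs this too. With one mask for all iterations and $p<1$, the event $\widehat\bA=\mbf 0$ has positive probability and freezes the iteration, whereas the right side of (\ref{ds}) can be made arbitrarily small. The same point is discussed in \cite{MN,SBDJ}.

The debiased gradient goes back to Ma and Needell \cite{MN}. It has since been combined with averaging \cite{SBDJ} and adapted to missing tuples \cite{HMS} and tensor systems \cite{MNX}; see \cite{GS} for more general losses. These guarantees have a horizon or a polynomial rate, and those for the distance to the solution assume strong convexity. Singular systems with sampled coefficients have been stabilized by a vanishing regularization \cite{WB}. Variance reduction gives linear convergence \cite{JZ,AZ,XQH}, but it works with intact rows. On the side of lower bounds, Raz and Zhan \cite{RZ} and Dinur \cite{Di} proved time-space tradeoffs for Boolean functions when one random input bit is shown per step; see also \cite{GSV}.

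{\it Main contributions}. We improve (\ref{ds}) under the same sampling rule, with the same order of work per sample and $O(n)$ storage.
\begin{itemize}
\item[(i)] \emph{Arbitrary rank.} Without full column rank, the iteration of \cite{DS} can diverge for every constant step size. Algorithm 1 has mean square error at most $(V+o(1))/T$ for every $\bA$ and $\mbf b$, with an explicit remainder.
\item[(ii)] \emph{Linear convergence.} Algorithm 2 reaches relative mean square error $\varepsilon$, again for every $\bA$ and $\mbf b$, with an expected number
\[
O\left((Q+Q^{3/4}\kappa^{1/4})\ln(2\kappa)\ln(1/\varepsilon)\right)
\]
of samples. The quantity $Q$, defined in (\ref{Q}), depends on the dimensions, the sampling parameters and the storage, but not on the entries of the data. The term $1/\varepsilon$ disappears and the power of $\kappa$ drops from $1$ to $1/4$.
\item[(iii)] \emph{Optimality.} On a class of well-conditioned problems, high accuracy with $S$ bits of memory takes $(1-p)smn/(pS)$ samples up to logarithmic factors. This corresponds to the leading term of $Q$. With fewer samples, every method obeys a lower bound of order $1/T$.
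\end{itemize}

{\it Organization of this paper}. Section 2 describes the two methods and proves their convergence. Section 3 contains the lower bound, and Section 4 lists what remains open.

{\it Notation}. We write $[m]=\{1,\ldots,m\}$, and $\bA_{\cI,\cJ}$ is the submatrix with rows $\cI$ and columns $\cJ$, a colon standing for all indices. The symbols $\bA^\dag$, $\sigma_{\min}(\bA)$ and $\diag(\cdot)$ denote the pseudoinverse, the smallest nonzero singular value and the diagonal part. The all-ones vector is $\mbf 1$, and $\bN=\bI-\bA^\dag\bA$ projects onto the null space of $\bA$. For a random vector, $\ms{\mbf u}=(\E\|\mbf u\|_2^2)^{1/2}$. We often use
\begin{equation}\label{basic}
\lambda\le\|\bH\|_2\le\sqrt\rho,\qquad \E\|(\bB-\bH)\mbf u\|_2^2\le\rho\|\mbf u\|_2^2\quad\text{for fixed }\mbf u.
\end{equation}
Our results remain valid with any smaller positive $\lambda$ and any larger $\rho$. The constants $C_1,C_2,C_3$ are absolute, as are those in $O(\cdot)$ unless stated otherwise.

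\section{Stochastic gradient methods for partially observed data of arbitrary rank}

We begin by showing that the rank assumption in (\ref{ds}) cannot be dropped. Let $\bA$ be the $m\times2$ all-ones matrix, $\mbf b=\mbf 1$, $s=m$, $t=1$ and $p<1$. Then $\xs=(1/2,1/2)^\rmt$, and when row $i$ is drawn,
\[
\mbf g_1(\mbf x)-\mbf g_2(\mbf x)=\left(\frac{\delta_{i1}+\delta_{i2}}{2p}-\frac{\delta_{i1}\delta_{i2}}{p^2}\right)(\mbf x_1-\mbf x_2)
+(\delta_{i1}-\delta_{i2})\left(\frac{\mbf x_1+\mbf x_2}{2p}-\frac{\delta_i}{pq}\right).
\]
Both terms have mean zero, and exchanging $\delta_{i1}$ and $\delta_{i2}$ shows that they are uncorrelated. The coefficient of $\mbf x_1-\mbf x_2$ has second moment at least $(1-p)/(2p)$. Hence the iteration of \cite{DS} with $\mbf x^0=\mbf 0$ and step sizes $\alpha_k>0$ satisfies
\[
\E\|\mbf x^k-\xs\|_2^2\ge\frac12\E(\mbf x_1^k-\mbf x^k_2)^2\ge\alpha_1^2\,\frac{1-p}{pq}\prod_{j=2}^k\left(1+\alpha_j^2\,\frac{1-p}{2p}\right).
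\]
No step size sequence gives convergence to $\xs$, and every constant step size gives exponential divergence in mean square. The masks push the iterate into the null space, and nothing pulls it back.

Both of our methods therefore keep a second vector $\mbf z$ with $\bH\mbf z\approx\xs$. Both are built from the loop
\begin{equation}\label{loop}
\mbf u^j=\mbf u^{j-1}-\alpha\left((\bB_j+\mu\bI)\mbf u^{j-1}-\mbf r\right),\qquad j=1,\ldots,L,
\end{equation}
in which every $\bB_j$ comes from a new sample and is applied without being formed.

In Algorithm 1, the first loop corrects the residual, as in streaming variance reduction \cite{JZ,FGKS}. The second loop removes the null space component, as in the extended Gauss-Seidel method \cite{MNR}. We start it from an estimate of $\mbf x'-\bH\mbf z$ instead of $\mbf x'$. This vector has the same null space component as $\mbf x'$, but it is small once $\mbf z$ is accurate, and so it generates little noise.

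\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} Two-stage SGD with null space correction\\
\midrule
Choose $0<\gamma\le1/16$ and set $\tau=\ln(1/\gamma)$, $L=\lceil2\kappa\tau^2/\gamma^2\rceil$, $\alpha=\tau/(\lambda L)$, $\mu=0$\\
Choose an integer $M\ge L$ and set $M_1=L$, $M_2=M$, $\mbf x^0=\mbf z^0=\mbf 0$\\
{\bf for} $k=1,2$ {\bf do}\\
\qquad Let $\mbf v$, $\mbf w$ be the averages of $\mbf g(\mbf x^{k-1})$, $\bB\mbf z^{k-1}$ over the same $M_k$ new samples\\
\qquad Run (\ref{loop}) with $\mbf u^0=\mbf 0$, $\mbf r=\mbf v$, and set $\mbf x'=\mbf x^{k-1}-\mbf u^L$\\
\qquad Run (\ref{loop}) with $\mbf u^0=\mbf x'-\mbf w$, $\mbf r=\mbf 0$\\
\qquad Set $\mbf x^k=\mbf x'-\mbf u^L$ and $\mbf z^k=\mbf z^{k-1}+\alpha\sum_{j=0}^{L-1}\mbf u^j$\\
\bottomrule
\end{tabular}
\end{center}

For linear convergence we replace averages by exact products. A \emph{sweep} computes $\bA^\rmt(\bA\mbf y-\mbf b)$ from samples without storing a row. It uses the block index $\cI$, and it assumes that a missing entry can be told from an observed zero.

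Fix an integer storage parameter $n\le W\le mn$, and put $w=\min\{m,W\}$ and $h=\lfloor W/w\rfloor$. Split the rows into $\lceil m/w\rceil$ groups of at most $w$ rows. Split each row of $\bA$ into $h$ nonempty segments of length at most $\lceil n/h\rceil$, and regard $\mbf b_i$ as one more segment. In a \emph{scan} of a group, each of its segments has a pointer, initially at the first entry. Whenever a sample contains the row of a segment, its pointer moves over consecutive observed entries and processes them. It stops at the first missing entry or at the end of the segment. The scan ends when all entries have been processed, each exactly once.

The groups are treated in turn, with two scans each. The first scan accumulates $r_i=\bA_{i,:}\mbf y-\mbf b_i$ for the rows of the group. The second adds $r_i\bA_{ij}$ to entry $j$ of the output. A sweep stores $O(W)$ numbers, and if $\mbf b$ is ignored it gives $\bA^\rmt\bA\mbf y$. Lemma \ref{sweep} bounds its expected number of samples by
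\begin{equation}\label{Q}
Q=\frac{8(1-p)smn}{pW}+\frac{4s\lceil m/W\rceil\ln(4W)}{\min\{p,q\}} .
\end{equation}

In Algorithm 2, the procedure {\sc Solve} approximates $(\bH+\lambda\bI)^{-1}\mbf v$. It takes one momentum step per variance-reduced epoch, an idea due to Allen-Zhu \cite{AZ}. The exponents $3/4$ and $1/4$ appear there for fully observed finite sums.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 2:} Accelerated SGD with sweeps\\
\midrule
Set $L=\lceil Q\rceil$, $\alpha=(2\rho L)^{-1/2}$, $\mu=\lambda$, $\theta=1-e^{-\alpha\lambda L}$, $\eta=\sqrt\theta/2$, $\mbf x^0=\mbf z^0=\mbf 0$\\
{\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Compute $\mbf v=\bA^\rmt(\bA\mbf x^{k-1}-\mbf b)/(st)$ by a sweep\\
\qquad Set $\mbf z^k=\mbf z^{k-1}-\textsc{Solve}(\textsc{Solve}(\mbf v))$ and compute $\mbf x^k=\bH\mbf z^k$ by a sweep\\
\midrule
$\textsc{Solve}(\mbf v)$: set $\mbf d=\mbf d'=\mbf 0$, do the following $\lceil\eta^{-1}\ln(800\kappa/\theta)\rceil$ times, return $\mbf d$\\
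\qquad Set $\mbf y=(\mbf d+\eta\mbf d')/(1+\eta)$ and compute $\bH\mbf y$ by a sweep\\
\qquad Run (\ref{loop}) with $\mbf u^0=\mbf 0$, $\mbf r=(\bH+\lambda\bI)\mbf y-\mbf v$\\
\qquad Set $\mbf d\leftarrow\mbf y-\mbf u^L/2$ and $\mbf d'\leftarrow(1-\eta)\mbf d'+\eta\mbf y-(\eta/\theta)\mbf u^L$\\
\bottomrule
\end{tabular}
\end{center}

Both algorithms take $O(|\cI|n)$ amortized operations per sample. Apart from the current sample, Algorithm 1 stores $O(n)$ numbers and Algorithm 2 stores $O(W)$ numbers, where $W=n$ is allowed.

\subsection{Convergence analysis}

Four lemmas precede the main theorem. Lemma \ref{noise} controls the loop (\ref{loop}), and Lemma \ref{stage} treats one stage of Algorithm 1. Lemmas \ref{sweep} and \ref{solve} treat the two subroutines of Algorithm 2.

\begin{lemma}\label{noise}
Let $\mbf u^0$ and $\mbf r$ be fixed, $\mu\ge0$, $\alpha\|\bH+\mu\bI\|_2\le1$ and $2\alpha^2\rho L\le\gamma^2\le1$. Put $\bar{\mbf u}^j=\E\mbf u^j$ and $U=\max_{0\le j\le L}\|\bar{\mbf u}^j\|_2$. Then
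\[
\max_{j\le L}\ms{\mbf u^j-\bar{\mbf u}^j}\le\gamma U,\qquad
\Big\|\alpha(\bH+\mu\bI)\sum_{j=0}^{L-1}(\mbf u^j-\bar{\mbf u}^j)\Big\|_{\rm ms}\le\gamma U.
\]
Moreover, $U=\|\bar{\mbf u}^L\|_2$ if $\mbf u^0=\mbf 0$, and $U=\|\mbf u^0\|_2$ if $\mbf r=\mbf 0$.
\end{lemma}

\begin{proof}
Let $\mbf D=\bI-\alpha(\bH+\mu\bI)$, so that $\mbf 0\preceq\mbf D\preceq\bI$. The last assertion follows from $\bar{\mbf u}^j=\mbf D^j\mbf u^0+\alpha\sum_{i=0}^{j-1}\mbf D^i\mbf r$. The vectors $\beps_i=\alpha(\bH-\bB_i)\mbf u^{i-1}$ are martingale differences, and
\begin{equation}\label{mart}
\mbf u^j-\bar{\mbf u}^j=\sum_{i=1}^j\mbf D^{j-i}\beps_i,\qquad
(\bI-\mbf D)\sum_{j=0}^{L-1}(\mbf u^j-\bar{\mbf u}^j)=\sum_{i=1}^L(\bI-\mbf D^{L-i})\beps_i .
\end{equation}
Put $a_j=U^2+\sum_{i\le j}\ms{\beps_i}^2$. By orthogonality, $\ms{\mbf u^j}^2\le a_j$, so (\ref{basic}) gives $a_j\le(1+\alpha^2\rho)a_{j-1}$. Therefore
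\[
\sum_{i\le L}\ms{\beps_i}^2\le(e^{\gamma^2/2}-1)U^2\le\gamma^2U^2.
\]
Both bounds now follow from (\ref{mart}) and orthogonality.
\end{proof}

By (\ref{basic}), the parameters of Algorithm 1 satisfy the hypotheses of Lemma \ref{noise}. Those of Algorithm 2 satisfy them with $\gamma=1$, because $L\ge2$.

\begin{lemma}\label{stage}
In stage $k$ of Algorithm 1, let $\mbf e^k=\mbf x^k-\xs$, $\mbf f^k=\bH\mbf z^k-\xs$, $\bxi=\mbf v-\bH\mbf e^{k-1}$ and $\bzeta=\mbf w-\bH\mbf z^{k-1}$. Put
\[
\nu=\frac\tau\lambda\ms\bxi+\ms\bzeta,\qquad D=\ms{\mbf e^{k-1}}+\ms{\mbf f^{k-1}}+\nu .
\]
Then
\begin{align}
\ms{\mbf e^k}&\le\left(\ms{\bH^\dag\bxi}^2+\ms{\bN\bzeta}^2\right)^{1/2}+4\gamma D\le\nu+4\gamma D,\label{e}\\
\ms{\mbf f^k}&\le\nu+4\gamma D,\label{f}\\
\ms{\bN(\mbf z^k-\mbf z^{k-1})}&\le\frac\tau\lambda\left(\ms{\bN\mbf e^{k-1}}+\nu+4\gamma D\right).\label{z}
\end{align}
\end{lemma}

\begin{proof}
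Write $\mbf e=\mbf e^{k-1}$, $\mbf f=\mbf f^{k-1}$, $\bR=(\bI-\alpha\bH)^L$ and $\bPhi=\alpha\sum_{j=0}^{L-1}(\bI-\alpha\bH)^j$. Diagonalizing $\bH$ gives
\begin{gather*}
\bH\bPhi=\bI-\bR,\qquad(\bI-\bR)\bPhi=(\bI-\bR)^2\bH^\dag,\qquad\|\bPhi\|_2\le\alpha L=\tau/\lambda,\\
\|\bR-\bN\|_2\le\gamma,\qquad\|(\bI-\bR)\bR\|_2\le\gamma .
\end{gather*}
Since $\bN\mbf f=\mbf 0$, we also have $\|\bR\mbf f\|_2\le\gamma\|\mbf f\|_2$.

We apply Lemma \ref{noise} to each loop, conditionally on everything before it. The first loop has mean output $\bPhi\mbf v=(\bI-\bR)\mbf e+\bPhi\bxi$. Hence
\[
\mbf e':=\mbf x'-\xs=\bR\mbf e-\bPhi\bxi-\mbf n_1,\qquad\ms{\mbf n_1}\le\gamma D.
\]
The second loop starts from $\mbf u^0=\mbf e'-\mbf f-\bzeta$, so $\ms{\mbf u^0}\le(1+\gamma)D\le2D$. Thus
\[
\mbf u^L=\bR\mbf u^0+\mbf n_2,\qquad \mbf z^k-\mbf z^{k-1}=\bPhi\mbf u^0+\mbf n_3,
\]
where $\ms{\mbf n_2}$, $\ms{\bH\mbf n_3}$ and $(\lambda/\tau)\ms{\mbf n_3}$ are all at most $2\gamma D$. Substitution gives
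\begin{align*}
\mbf e^k&=-(\bI-\bR)^2\bH^\dag\bxi+\bN\bzeta
+\left[(\bI-\bR)(\bR\mbf e-\mbf n_1)+\bR\mbf f+(\bR-\bN)\bzeta-\mbf n_2\right],\\
\mbf f^k&=-(\bI-\bR)(\bPhi\bxi+\bzeta)+\left[(\bI-\bR)(\bR\mbf e-\mbf n_1)+\bR\mbf f+\bH\mbf n_3\right].
\end{align*}
Each bracket has norm $\ms\cdot$ at most $4\gamma D$. The first two terms of $\mbf e^k$ are orthogonal and $\tau\ge1$, so (\ref{e}) and (\ref{f}) follow. Finally, (\ref{z}) follows from
\[
\bN(\mbf z^k-\mbf z^{k-1})=\frac\tau\lambda\bN(\mbf e-\bPhi\bxi-\bzeta-\mbf n_1)+\bN\mbf n_3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{sweep}
The number of samples used by a sweep depends only on the blocks and masks drawn, and its expectation is at most $Q$.
\end{lemma}

\begin{proof}
The pointers do not depend on the values of the data, which proves the first claim. Let $c=\min\{p,q\}/2$. Consider a segment of length $\ell$ whose entries are observed with probability $\pi\in\{p,q\}$. Every test made by its pointer involves a new mask bit. It therefore needs $1+F$ visits to its row, where $F$ counts the failures before the $\ell$th success in Bernoulli trials with mean $\pi$.

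The waiting times $G$ between visits are independent geometric variables with mean $s$, independent of $F$, and
\[
\E e^{cG/s}=\frac1{1-s(1-e^{-c/s})}\le\frac1{1-c}.
\]
So the number $X$ of samples needed to finish the segment satisfies
\begin{align*}
\E e^{cX/s}&\le\frac1{1-c}\left(\frac{\pi(1-c)}{\pi-c}\right)^\ell
=\frac{\pi}{\pi-c}\left(1+\frac{c(1-\pi)}{\pi-c}\right)^{\ell-1}\\
&\le2\exp\left(\frac{2cn(1-p)}{hp}\right).
\end{align*}
Here we used $\ell-1\le n/h$ for segments of $\bA$ and $\ell=1$ for those of $\mbf b$.

A scan has at most $w(h+1)\le2W$ segments. By Jensen's inequality, its expected length is at most
\[
\frac sc\ln\sum_{\rm segments}\E e^{cX/s}\le\frac sc\ln(4W)+\frac{2sn(1-p)}{hp}.
\]
There are $2\lceil m/w\rceil=2\lceil m/W\rceil$ scans, and $\lceil m/w\rceil/h\le2m/W$. This gives (\ref{Q}).
\end{proof}

\begin{lemma}\label{solve}
For fixed $\mbf v$ and $\mbf d_\star=(\bH+\lambda\bI)^{-1}\mbf v$, the output $\mbf d$ of {\sc Solve}$(\mbf v)$ satisfies
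\[
\ms{\mbf d-\mbf d_\star}\le\frac{\|\mbf d_\star\|_2}{20\sqrt\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\mbf G=\bI-(\bI-\alpha(\bH+\lambda\bI))^L$, so that $\theta\bI\preceq\mbf G\preceq\bI$. Condition on the start of a round and put $\mbf h=\mbf G(\mbf y-\mbf d_\star)$. By Lemma \ref{noise},
\[
\E\mbf u^L=\mbf h,\qquad\E\|\mbf u^L\|_2^2\le2\|\mbf h\|_2^2.
\]
This is a strong growth condition, under which momentum is known to accelerate \cite{VBS}. We give the short argument.

Translate coordinates so that $\mbf d_\star=\mbf 0$, and set
\[
\varphi(\mbf d)=\tfrac12\mbf d^\rmt\mbf G\mbf d,\qquad\Psi=\varphi(\mbf d)+\tfrac\theta2\|\mbf d'\|_2^2,\qquad\mbf y'=(1-\eta)\mbf d'+\eta\mbf y .
\]
Since $\eta^2=\theta/4$, we have
\begin{align*}
\E\varphi(\mbf y-\mbf u^L/2)&\le\varphi(\mbf y)-\tfrac14\|\mbf h\|_2^2,\\
\tfrac\theta2\E\|\mbf y'-(\eta/\theta)\mbf u^L\|_2^2&\le\tfrac\theta2\left((1-\eta)\|\mbf d'\|_2^2+\eta\|\mbf y\|_2^2\right)-\eta\mbf h^\rmt\mbf y'+\tfrac14\|\mbf h\|_2^2 .
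\end{align*}
The definition of $\mbf y$ gives $\eta\mbf y'=(1-\eta)(\mbf y-\mbf d)+\eta\mbf y$. By convexity of $\varphi$ and $\mbf h^\rmt\mbf y=2\varphi(\mbf y)$,
\[
\eta\mbf h^\rmt\mbf y'\ge(1-\eta)(\varphi(\mbf y)-\varphi(\mbf d))+\eta\left(\varphi(\mbf y)+\tfrac\theta2\|\mbf y\|_2^2\right).
\]
Combining the three inequalities, a round multiplies $\E\Psi$ by at most $1-\eta$. In the original coordinates, $\Psi\le\|\mbf d_\star\|_2^2$ initially, and $\|\mbf d-\mbf d_\star\|_2^2\le2\Psi/\theta$ always. The chosen number of rounds gives the result.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\bA\ne\mbf 0$, $\mbf b$, the partitions and $p,q\in(0,1]$ be arbitrary. Define
\[
V=\E\|\bH^\dag\mbf g(\xs)\|_2^2+\E\|\bN\bB\bH^\dag\xs\|_2^2,\qquad K=\|\xs\|_2+\sigma/\sqrt\rho,
\]
so that $V\le\kappa K^2$.
\begin{itemize}
\item[\rm(i)] Algorithm 1 uses $T=M+5L$ samples, and its output $\widehat{\mbf x}=\mbf x^2$ satisfies
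\begin{equation}\label{m1}
\ms{\widehat{\mbf x}-\bA^\dag\mbf b}\le\sqrt{V/M}+126\gamma^2K .
\end{equation}
For every integer $T\ge C_1\kappa$, the choice $\gamma=(\kappa/T)^{1/3}$, $M=T-5L$ is admissible and gives
\begin{equation}\label{m2}
\ms{\widehat{\mbf x}-\bA^\dag\mbf b}\le\sqrt{V/T}+160K(\kappa/T)^{2/3}.
\end{equation}
\item[\rm(ii)] The iterates of Algorithm 2 satisfy
\begin{equation}\label{m3}
\E\|\mbf x^k-\bA^\dag\mbf b\|_2^2\le(3/4)^k\|\bA^\dag\mbf b\|_2^2,
\end{equation}
and each iteration uses $O((Q+Q^{3/4}\kappa^{1/4})\ln(2\kappa))$ samples in expectation.
\end{itemize}
\end{theorem}

\begin{proof}
The bound $V\le\kappa K^2$ follows from $\|\bH^\dag\|_2\le1/\lambda$ and the definition of $\rho$.

(i) Given the past, $\bxi$ and $\bzeta$ in stage $k$ are averages of $M_k$ independent copies of the centered vectors
\begin{equation}\label{copies}
\mbf g(\xs)+(\bB-\bH)\mbf e^{k-1}\qquad\text{and}\qquad(\bB-\bH)\mbf z^{k-1}.
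\end{equation}
Note that $\tau\sqrt{\kappa/M_k}\le\gamma$.

In stage 1, we have $\mbf e^0=\mbf f^0=-\xs$, $\bN\mbf e^0=\mbf 0$ and $\bzeta=\mbf 0$. By (\ref{basic}) and (\ref{copies}), $\nu\le\gamma K$, and so $\nu+4\gamma D\le10\gamma K$. Since $\mbf z^1-\bH^\dag\xs=\bH^\dag\mbf f^1+\bN\mbf z^1$, Lemma \ref{stage} gives
\[
\ms{\mbf e^1}\le10\gamma K,\qquad\ms{\mbf f^1}\le10\gamma K,\qquad\ms{\mbf z^1-\bH^\dag\xs}\le20\tau\gamma K/\lambda .
\]
In stage 2, these bounds, (\ref{copies}) and $\bN\bH=\mbf 0$ give
\begin{align*}
\sqrt M\,\ms{\bH^\dag\bxi}&\le\ms{\bH^\dag\mbf g(\xs)}+10\gamma\sqrt\kappa K,\\
\sqrt M\,\ms{\bN\bzeta}&\le\ms{\bN\bB\bH^\dag\xs}+20\tau\gamma\sqrt\kappa K,\\
\nu&\le\sqrt{\kappa/M}\,\left(\tau(1+10\gamma)+1+20\tau\gamma\right)K\le4\gamma K .
\end{align*}
Thus the square root in (\ref{e}) is at most $\sqrt{V/M}+30\gamma^2K$, and $D\le24\gamma K$. This proves (\ref{m1}).

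Now let $\gamma=(\kappa/T)^{1/3}$. Then $L\le3\gamma\tau^2T$. For $C_1$ large enough, $\gamma\le1/16$ and $L\le T/10$, so $M\ge L$ and $\sqrt{T/M}\le1+5L/T$. Since $\sqrt{V/T}\le\gamma^{3/2}K$ and $\sqrt\gamma\,\tau^2\le16/e^2$,
\[
\sqrt{V/M}-\sqrt{V/T}\le15\gamma^{5/2}\tau^2K\le33\gamma^2K .
\]
Together with (\ref{m1}), this proves (\ref{m2}).

(ii) Condition on the first $k-1$ iterations. Put $\bH_\lambda=\bH+\lambda\bI$ and $\mbf e=\mbf x^{k-1}-\xs$. Then $\mbf e\in\ran(\bH)$ and $\mbf v=\bH\mbf e$. By Lemma \ref{solve}, the two calls of {\sc Solve} return $\mbf d_1=\bH_\lambda^{-1}\bH\mbf e+\mbf n_1$ and $\mbf d_2=\bH_\lambda^{-1}\mbf d_1+\mbf n_2$, with
\[
\ms{\mbf n_1}\le\frac{\|\mbf e\|_2}{20},\qquad
\ms{\bH\mbf n_2}\le\sqrt\rho\,\frac{\ms{\mbf d_1}}{20\sqrt\kappa\,\lambda}\le\frac{21}{400}\|\mbf e\|_2 .
\]
We have
\[
\mbf x^k-\xs=(\bI-\bH^2\bH_\lambda^{-2})\mbf e-\bH\bH_\lambda^{-1}\mbf n_1-\bH\mbf n_2 .
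\]
On $\ran(\bH)$, the eigenvalues of $\bI-\bH^2\bH_\lambda^{-2}$ lie in $[0,3/4]$. Since $(\frac34+\frac1{20}+\frac{21}{400})^2<\frac34$, the law of total expectation gives (\ref{m3}).

By Lemma \ref{sweep}, an iteration uses at most $2Q+2(Q+L)\lceil\eta^{-1}\ln(800\kappa/\theta)\rceil$ samples in expectation. The stated count follows from $\theta\ge\frac12\min\{1,\sqrt{L/(2\kappa)}\}$.
\end{proof}

When $\bA$ has full column rank, $\bN=\mbf 0$ and $V\le\sigma^2/\lambda^2$ is the classical constant of averaged stochastic approximation \cite{PJ}. What is new in (i) is that the rank is arbitrary. For $t=1$, the two terms of $V$ are those obtained by linearizing $\bH^\dag\bA^\rmt\mbf b/(st)$ at constant rank \cite{GP}. To first order, Algorithm 1 is then as accurate as accumulating the $n\times n$ normal equations and solving them by a truncated singular value decomposition. Part (ii) improves (\ref{ds}) in the full rank case as well.

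\section{A lower bound for methods with limited memory}

We now show that a cost like the first term of $Q$ is unavoidable. Assume $p<1$. An \emph{$S$-bit method} has states $Z_0,\ldots,Z_T$ in a set of at most $2^S$ elements. The state $Z_0$ is fixed, and $Z_k$ is an arbitrary function of $k$, $Z_{k-1}$ and the $k$th sample, including its blocks and mask. The output $\widehat{\mbf x}$ is a function of $Z_T$. These functions may be chosen at random, independently of the data and the samples.

We take $\mbf b=\mbf 1$ and let $\bA$ range over
\[
\mathcal C=\left\{\bA\in\{-1,1\}^{m\times n}:\ \left\|\tfrac1m[\bA\ \mbf 1]^\rmt[\bA\ \mbf 1]-\bI\right\|_2\le\tfrac1{10}\right\}.
\]
For $\bA\in\mathcal C$, the eigenvalues of $\bA^\rmt\bA$ lie in $[0.9m,1.1m]$ and $\|\bA^\rmt\mbf 1\|_2\le m/10$. Hence $\|\xs\|_2\le1/9$.

We will average the error over $\bA$. The column blocks and the masks of $\mbf b$ carry no information about $\bA$, so we count them as part of the method's randomness. It suffices to prove the bound for each fixed value of that randomness.

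The next lemma limits what the final state says about one entry when all other entries are known. Its proof combines a Hellinger distance comparison as in \cite{BJKS} with an accounting of information about past inputs as in \cite{BGW}. The closest earlier bound is Dinur's \cite{Di}. Here whole row blocks arrive together, and we need the dependence on $p$ near both $0$ and $1$. We write $\MI$ and $\KL$ for mutual information and relative entropy, in natural units. For a position $a=(i,j)$, the symbol $\bA_{-a}$ denotes all entries other than $\bA_a$.

\begin{lemma}\label{info}
Let $\bA$ be a random sign matrix with any distribution, independent of the blocks and masks. Let $\omega=(\cI^1,\ldots,\cI^T)$ be the sequence of row blocks drawn. Every deterministic $S$-bit method satisfies
\[
\sum_a\E\left[\Var(\bA_a\mid\bA_{-a})-\Var(\bA_a\mid\bA_{-a},Z_T,\omega)\right]\le\frac{8S}{1-p}\left(1+\frac{2pT}s\right).
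\]
\end{lemma}

\begin{proof}
{\it Step 1: one entry.} Let $X\in\{-1,1\}$ and $O\in\{0,1\}$ be independent. Let $Z$ take finitely many values, and suppose that its law $P_0$ given $O=0$ does not depend on $X$. Let $P_\pm$ be its law given $X=\pm1$, and let $\pi=\Pr(X=1)$. We claim that
\begin{equation}\label{one}
\Var(\E[X\mid Z])\le\frac{4\MI(O;Z\mid X)}{\Pr(O=0)}.
\end{equation}
We may assume $0<\pi<1$. Then
\begin{align*}
\Var(\E[X\mid Z])&=4\sum_z\frac{\pi^2(1-\pi)^2(P_+(z)-P_-(z))^2}{\pi P_+(z)+(1-\pi)P_-(z)}
\le4\pi(1-\pi)\left\|\sqrt{P_+}-\sqrt{P_-}\right\|_2^2\\
&\le4\E\left\|\sqrt{P_X}-\sqrt{P_0}\right\|_2^2\le4\E\KL(P_0\,\|\,P_X).
\end{align*}
The first inequality uses $\pi(1-\pi)(\sqrt{P_+}+\sqrt{P_-})^2\le\pi P_++(1-\pi)P_-$. The second says that the variance of $\sqrt{P_X}$ is at most its mean square distance from a fixed point. The third is the standard comparison of Hellinger distance and relative entropy. Keeping only the term $O=0$ in $\MI(O;Z\mid X)$ gives (\ref{one}).

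{\it Step 2: information about the masks.} Fix $\omega$. Let $\delta^u_a$ be the mask bit of position $a\in\cI^u\times[n]$ in sample $u$. Order these bits by $u$, and in a fixed way within a sample. Define
\[
c_k(a)=\sum_{u\le k:\ a\in\cI^u\times[n]}\MI\left(\delta^u_a;Z_k\mid\bA,\text{ all bits before }\delta^u_a\right).
\]
This number depends on $\omega$ only through $\cI^1,\ldots,\cI^k$. By the chain rule, $\sum_ac_k(a)$ is at most the entropy of $Z_k$, so
\begin{equation}\label{budget}
\sum_ac_k(a)\le S\ln2 .
\end{equation}

{\it Step 3: a short interval.} Let $\ell=\lfloor1/p\rfloor$. Then $\ell\ge1/(2p)$ and $(1-p)^\ell\ge(1-p)/e$. Put $v_k(a)=\E\Var(\bA_a\mid\bA_{-a},Z_k)$, with $\omega$ still fixed. Suppose that the row of $a$ is drawn at most $\ell$ times in the interval $(k,k']$. We claim that
\begin{equation}\label{drop}
v_k(a)-v_{k'}(a)\le\frac{4e}{1-p}\,c_{k'}(a).
\end{equation}
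Let $\Delta$ be the list of mask bits of $a$ in this interval, and let $O$ indicate that one of them equals $1$. We have $v_{k'}(a)\ge\E\Var(\bA_a\mid\bA_{-a},Z_k,Z_{k'})$. Apply (\ref{one}) conditionally on $(\bA_{-a},Z_k)$, with $X=\bA_a$ and $Z=Z_{k'}$. The law of total variance gives
\[
v_k(a)-v_{k'}(a)\le\frac{4e}{1-p}\MI(O;Z_{k'}\mid\bA,Z_k)\le\frac{4e}{1-p}\MI(\Delta;Z_{k'}\mid\bA,Z_k).
\]
The state $Z_k$ is a function of $\bA$ and the bits up to time $k$, and the conditional law of $(\Delta,Z_{k'})$ depends on those bits only through $Z_k$. So we may condition on those bits in place of $Z_k$. Now expand over the bits of $\Delta$ by the chain rule, and add all remaining earlier bits to each conditioning. This cannot decrease a term, because each bit is independent of $\bA$ and the earlier bits jointly. The resulting terms all occur in $c_{k'}(a)$, which proves (\ref{drop}).

{\it Step 4: summation.} Let $u_1<u_2<\cdots$ be the times at which the row of $a$ is drawn. For $r\in[\ell]$, cut $(0,T]$ at the points $u_j-1$ with $j\equiv r\pmod\ell$. Every piece contains at most $\ell$ of these times. Sum (\ref{drop}) over the pieces and average over $r$ to get
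\[
v_0(a)-v_T(a)\le\frac{4e}{1-p}\Big(c_T(a)+\frac1\ell\sum_{k=0}^{T-1}\mathbf 1\{a\in\cI^{k+1}\times[n]\}\,c_k(a)\Big).
\]
Now average over $\omega$. The indicator has mean $1/s$ and is independent of $c_k(a)$. Summing over $a$ and using (\ref{budget}) and $4e\ln2<8$ finishes the proof.
\end{proof}

\begin{theorem}\label{lower}
Let $m\ge C_2n$, $0<p<1$, $0<q\le1$ and
\[
\Gamma:=n+\frac{8S}{1-p}\left(1+\frac{2pT}s\right)\le\frac{mn}4 .
\]
Then every $S$-bit method using $T$ samples satisfies
\[
\max_{\bA\in\mathcal C}\E\|\widehat{\mbf x}-\bA^\dag\mbf 1\|_2^2\ge\frac{n^2}{30m\Gamma}.
\]
\end{theorem}

\begin{proof}
By \cite[Theorem 4.6.1]{Ve}, the singular values of an $m\times(n+1)$ matrix of independent uniform signs lie within $C(\sqrt{n+1}+u)$ of $\sqrt m$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute. Multiplying each row by its last entry preserves the singular values and produces $[\bA\ \mbf 1]$ with $\bA$ uniform. Take $u^2=\ln(4m)$ and $C_2\ge16$ large enough. Then $\mathcal C$ contains all but a fraction $1/(2m)$ of the sign matrices.

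Let $\bA$ be uniform on $\mathcal C$. Then $\E\|\bA^\rmt\mbf 1\|_2^2\le2mn$. Flipping a given entry leaves $\mathcal C$ with probability at most $1/m$, so $\E\Var(\bA_a\mid\bA_{-a})\ge1-1/m$. Define $\mbf Y_a=\E[\bA_a\mid\bA_{-a},Z_T,\omega]$. The corresponding conditional variance is $1-\mbf Y_a^2$, so Lemma \ref{info} gives
\[
\E\|\mbf Y\|_{\rm F}^2\le\Gamma .
\]

The rest is a discrete version of the van Trees argument \cite{GL}. Projecting onto a ball that contains $\xs$ does not increase the error, so we may assume $\|\widehat{\mbf x}\|_2\le1/9$. Let
\[
\mbf r=\bA^\rmt(\mbf 1-\bA\widehat{\mbf x})=\bA^\rmt\bA(\xs-\widehat{\mbf x}),\qquad
\chi_{ij}=\sum_{l\ne j}\bA_{il}\widehat{\mbf x}_l .
\]
Then $\mbf r_j=\sum_i\bA_{ij}(1-\chi_{ij})-m\widehat{\mbf x}_j$. Given $(\bA_{-(i,j)},Z_T,\omega)$, this is an affine function of $\bA_{ij}$ with slope $1-\chi_{ij}$. Hence
\[
\E[\mbf r_j(\bA_{ij}-\mbf Y_{ij})]=\E[(1-\chi_{ij})(1-\mbf Y_{ij}^2)]\ge1-\E\mbf Y_{ij}^2-\E|\chi_{ij}| .
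\]
Moreover,
\[
\sum_{i,j}|\chi_{ij}|\le n\|\bA\widehat{\mbf x}\|_1+m\|\widehat{\mbf x}\|_1\le\frac{\sqrt{1.1}+1}9\,mn\le\frac{mn}4 .
\]
Summing over $i$ and $j$ gives $\E[\mbf r^\rmt(\bA-\mbf Y)^\rmt\mbf 1]\ge mn/2$. On the other hand,
\[
\E\|(\bA-\mbf Y)^\rmt\mbf 1\|_2^2\le4mn+2m\Gamma\le6m\Gamma,\qquad\|\mbf r\|_2\le1.1m\|\widehat{\mbf x}-\xs\|_2 .
\]
The Cauchy-Schwarz inequality yields $(mn/2)^2\le7.26\,m^3\Gamma\,\E\|\widehat{\mbf x}-\xs\|_2^2$, which proves the theorem.
\end{proof}

Theorem \ref{main} counts stored real numbers, while Theorem \ref{lower} counts bits. On $\mathcal C$, sweeps give a matching upper bound in bits.

\begin{corollary}\label{threshold}
Let $m\ge C_2n$, $q\ge p$, $(1-p)n\ge\ln m$, $0<\varepsilon\le n/(8m^2)$ and $\beta=\lceil\log_2(m/\varepsilon)\rceil$. Suppose that $C_3n\beta\le S\le(1-p)mn/128$, and put
\[
T_0=\frac{(1-p)smn}{pS}.
\]
The least number of samples with which an $S$-bit method attains mean square error at most $\varepsilon$ on all of $\mathcal C$ lies between $T_0/128$ and $O(\beta^2T_0)$.
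\end{corollary}

\begin{proof}
If $T\le T_0/128$, then $\Gamma\le mn/16+mn/16+mn/8=mn/4$. Theorem \ref{lower} then gives an error of at least $2n/(15m^2)>\varepsilon$.

For the upper bound, start from $\mbf x=\mbf 0$ and make $2\beta$ attempts at a sweep, each limited to $\lceil2Q\rceil$ samples. By Lemma \ref{sweep} and Markov's inequality, the attempts succeed independently with probability at least $1/2$. After each success, replace $\mbf x$ by $\mbf x-\bA^\rmt(\bA\mbf x-\mbf 1)/m$, rounded to the nearest point of $2^{-\beta}\mathbb Z^n$. Since $\|\bI-\bA^\rmt\bA/m\|_2\le1/10$, the error after $j$ successes is at most $10^{-j}+\sqrt n\,2^{-\beta}$. The final mean square error is therefore at most $2(0.505)^{2\beta}+2n4^{-\beta}\le\varepsilon$.

Every stored number is an integer multiple of $2^{-\beta}$ of size $O(m^2)$, so $O(W\beta)$ bits suffice. For $C_3$ large enough, we can choose $W\in[n,mn]$ of order $S/\beta$. The conditions $q\ge p$, $\ln m\le(1-p)n$ and $T_0\ge s/p$ then give $Q=O(\beta T_0)$.
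\end{proof}

Theorem \ref{lower} also addresses part (i) of Theorem \ref{main}. Let $s=m$ and $t=1$, and allow constants to depend on $p<1$ and $q$. When row $i$ is drawn,
\[
\mbf g_j(\mbf x)=\frac{\delta_{ij}\bA_{ij}}p\Big(\bA_{ij}\mbf x_j+\sum_{l\ne j}\frac{\delta_{il}\bA_{il}\mbf x_l}p-\frac{\delta_i\mbf b_i}q\Big).
\]
For sign matrices it follows that
\[
\E\|\mbf g(\mbf x)\|_2^2\le\frac np\left(\frac{\|\bA\mbf x-\mbf b\|_2^2}m+\frac{\|\mbf x\|_2^2}p+\frac{\|\mbf b\|_2^2}{qm}\right).
\]
On $\mathcal C$ we may thus take $\lambda=0.9$, and $\rho$ and $\sigma^2$ are $O(n)$. So, in exact arithmetic, Algorithm 1 has mean square error $O(n/T)$ once $T/n$ exceeds a constant. For $S\ge n$ and $m\le T\le cm^2n/S$, with $c>0$ small, Theorem \ref{lower} gives a lower bound of order $n^2/(ST)$. The two bounds differ by the factor $S/n$, which is of the order of the word length for a method that stores $O(n)$ numbers.

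\section{Concluding remarks}

The full rank assumption and the convergence horizon in the theorem of Du and Sun can both be removed with storage linear in $n$. On a class of well-conditioned problems, the number of samples needed for high accuracy is determined up to logarithmic factors.

The lower bound relies on the blocks being drawn at random, since a method allowed to choose them could request one block until it is complete. We have not shown that the factor $\kappa^{1/4}$ or the constant $V$ is optimal. The numerical constants have not been tuned, and no experiments are reported. A rounding error analysis of Algorithms 1 and 2, and versions that need no bounds on $\lambda$ and $\rho$, are left for future work.

\end{document}
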